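\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Rhat}{\hat{\mathbf{R}}}
\newcommand{\Lpop}{L_{\mathrm{pop}}}
\newcommand{\Lho}{\widehat L_{\mathrm{ho}}}
\newcommand{\LS}{\mathcal{L}_S}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Regret Bound for\\
Symmetry-Aware Convex Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
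This paper gives a short proof of Thornton's $O(M^2/N)$ regret bound for
shrinking a sample covariance toward its group average, with the weight
chosen by held-out Gaussian likelihood. The proof compares the selected
estimator with the unshrunk one on a single fold. Since shrinkage preserves
the positive semidefinite order, the comparison passes to the population one
eigenvalue at a time, by a scalar identity. No derivative of the likelihood
is taken, and the curvature hypothesis of the original theorem is not needed.
The bound holds at every sample size. The same argument gives the oracle
inequality for a data-selected group, without the term
$\sqrt{\log|\mathcal G|/N}$ for the size of the candidate library.
\end{abstract}

\section{Introduction}

Estimating an $M\times M$ covariance matrix from $N$ observations calls for
regularization unless $N$ is much larger than $M$. \citet{lw2004} blend the
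sample covariance $\Rhat$ with a multiple of the identity. When a symmetry
group $G$ is known, one can instead use the group average
$\mathcal P_G(\Rhat)$, as in the invariant normal models of
\citet{andersson1975} and the high-dimensional analysis of \citet{shah2012}.
\citet{thornton2026} combines the two in the estimator
\[
(1-\alpha)\,\Rhat+\alpha\,\mathcal P_G(\Rhat),\qquad \alpha\in[0,1],
\]
and selects $\alpha$ and $G$ by held-out negative log-likelihood (NLL).

The main guarantee for that procedure is a regret bound of order $M^2/N$ for
the selected weight \citep[Theorem~3.17]{thornton2026}. It is extended there
to a group selected from a library $\mathcal G$, at an additional cost of
order $\sqrt{\log|\mathcal G|/N}$ (Theorem~3.21). The original argument, which
is the only earlier one known to us, has three parts. A uniform second-moment
bound is asserted for the difference between the derivatives of the held-out
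and population losses. A curvature hypothesis and a Taylor bound turn this into
a regret bound. A second concentration argument and a union bound over
$\mathcal G$ then treat the selection of the group.

The present proof replaces all three parts with one deterministic inequality,
Lemma~\ref{lem:path}, which bounds the regret by the squared relative error of
the fold covariances. That error involves neither $\alpha$ nor $G$. Its
expectation is given by the textbook estimate for a sample covariance, which
the original argument also uses. Three improvements follow. First, the
hypotheses of curvature and of a non-invariant population are dropped. Second,
$N$ need not be large. Third, the selection of the group adds no term.

Several ingredients have precedents. Comparing a minimizer with one competitor
is the basic inequality of M-estimation \citep{vandegeer2000}.
\citet{bickel2008} and \citet{boileau2021} analyze cross-validation through the
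Frobenius distance to the validation covariance; the Stein loss
\citep{james1961} takes that role here. The eigenvalue comparison is a classical
use of the Courant--Fischer formula, as in Ostrowski's theorem
\citep[Chapter~4]{horn2013}. Our perturbation step is related to the relaxed
triangle inequalities for Gaussian Kullback--Leibler divergence of
\citet{zhang2021} and \citet{xiao2026}, although it does not use them.

Section~\ref{sec:background} describes the procedure and the assumptions.
Section~\ref{sec:theory} contains the proofs, which rely on no result of
\citet{thornton2026}. Section~\ref{sec:discussion} compares the two arguments
and explains the scope of the bounds, and Section~\ref{sec:conclusion}
concludes.

\section{Background}\label{sec:background}

\subsection{Notation and the shrinkage family}\label{sec:model}

The observations $\bx_1,\dots,\bx_N$ are independent copies of a centered
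vector $\bx\in\mathbb R^M$ with covariance $\Sig$. As in the original theorem,
$\Sig$ has bounded condition number and $\bx$ is sub-Gaussian:
\begin{equation}\label{eq:assume}
0\prec\lambda\bI\preceq\Sig\preceq\Lambda\bI,\qquad
\|\bv^\top\bx\|_{\psi_2}\le\sigma\|\bv\|_2\quad(\bv\in\mathbb R^M).
\end{equation}
Here $\preceq$ is the positive semidefinite order, and
$\|X\|_{\psi_a}=\sup_{p\ge1}p^{-1/a}(\mathbb E|X|^p)^{1/p}$ for $a=1,2$. Put
$\kappa=\Lambda/\lambda$.

For a finite group $G$ acting on $\mathbb R^M$ by orthogonal matrices
$\rho(g)$, define the Reynolds projection and the shrinkage map by
\[
\mathcal P_G(\bA)=\frac1{|G|}\sum_{g\in G}\rho(g)\bA\rho(g)^\top,\qquad
\Phi_{\alpha,G}(\bA)=(1-\alpha)\bA+\alpha\,\mathcal P_G(\bA).
\]
For $\alpha\in[0,1]$ the map $\Phi_{\alpha,G}$ is a convex combination of
orthogonal conjugations. It is therefore linear, preserves $\preceq$, and fixes
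$\bI$.

\subsection{Held-out calibration and group selection}\label{sec:cv}

The indices $1,\dots,N$ are split into $K\ge2$ fixed folds of comparable size:
the smallest has $n\ge\beta N/K$ elements, for a fixed $\beta>0$. If the sizes
differ by at most one, $\beta=1/2$ will do. Let $\bT_k$ be the average of
$\bx_j\bx_j^\top$ over fold $k$, and $\bS_k$ its average over the remaining
observations. With
$\ell(\bA;\bT)=\frac12\log\det\bA+\frac12\tr(\bA^{-1}\bT)$, the held-out and
population losses of \citet[Section~3.2]{thornton2026} are
\[
\Lho(\alpha;G)=\frac1K\sum_{k=1}^K
 \ell\bigl(\Phi_{\alpha,G}(\bS_k);\bT_k\bigr),\qquad
\Lpop(\alpha;G)=\ell\bigl(\Phi_{\alpha,G}(\Sig);\Sig\bigr).
\]
The \emph{held-out calibration} $\hat\alpha(G)$ is any measurable minimizer of
$\Lho(\cdot\,;G)$ on $[0,1]$. A minimizer exists by continuity when every
$\bS_k$ is nonsingular. On other samples $\hat\alpha(G)$ may take any value in
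$[0,1]$. The \emph{Best-Matched Group} (BMG) is the member of the library
$\mathcal G$ that minimizes $\Lho(\hat\alpha(G);G)$.

\section{Theory}\label{sec:theory}

This section writes the regret as a sum over eigenvalues, bounds it on every
sample, and then takes the expectation.

\subsection{Setup and notation}

For $\bA,\bT\succ0$, let $\mu_i(\bA,\bT)$ be the $i$th largest eigenvalue of
$\bA^{-1}\bT$. The Courant--Fischer formula \citep[Section~4.2]{horn2013},
applied to $\bA^{-1/2}\bT\bA^{-1/2}$, reads
\begin{equation}\label{eq:cf}
\mu_i(\bA,\bT)=\max_{\dim V=i}\ \min_{0\ne\bv\in V}\
\frac{\bv^\top\bT\bv}{\bv^\top\bA\bv}.
\end{equation}
Let $f(t)=t-1-\log t$, which is nonnegative for $t>0$. The Stein loss is
\begin{equation}\label{eq:stein}
\LS(\bA;\bT):=2\bigl[\ell(\bA;\bT)-\ell(\bT;\bT)\bigr]
=\sum_{i=1}^M f\bigl(\mu_i(\bA,\bT)\bigr)\ \ge\ 0 .
\end{equation}
Hence, for every $G$, the minimum of $\Lpop(\cdot\,;G)$ is $\ell(\Sig;\Sig)$,
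attained at $\alpha=0$. The regret of the calibration is thus
\begin{equation}\label{eq:r}
r(G):=\Lpop(\hat\alpha(G);G)-\ell(\Sig;\Sig)
=\tfrac12\,\LS\bigl(\Phi_{\hat\alpha(G),G}(\Sig);\Sig\bigr).
\end{equation}
It will be bounded in terms of the \emph{fold error}
\[
\eps:=\max_{k}\bigl\|\Sig^{-1/2}\bT_k\Sig^{-1/2}-\bI\bigr\|_{\mathrm{op}}.
\]

\subsection{Performance guarantees}

\begin{lemma}[Deterministic regret bound]\label{lem:path}
On every sample and for every group $G$,
\[
r(G)\le18\,\kappa M\min(\eps^2,1).
\]
\end{lemma}

\begin{proof}
Write $\Phi=\Phi_{\hat\alpha(G),G}$. Both $\Sig$ and $\Phi(\Sig)$ lie between
$\lambda\bI$ and $\Lambda\bI$, so every $\mu_i(\Phi(\Sig),\Sig)$ lies in
$[1/\kappa,\kappa]$, where $f\le\kappa$. Hence $r(G)\le\kappa M/2$, which
settles the case $\eps>1/6$. Assume now that $\eps\le1/6$, and put
$q=(1+\eps)/(1-\eps)$.

\emph{One fold.} Every $\bT_k$ lies between $(1-\eps)\Sig$ and $(1+\eps)\Sig$.
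So does every $\bS_k$, being a convex combination of the $\bT_j$. Since
$\Lho(\hat\alpha(G);G)\le\Lho(0;G)$, some fold $(\bS,\bT)=(\bS_k,\bT_k)$ has
$\ell(\Phi(\bS);\bT)\le\ell(\bS;\bT)$, that is,
\begin{equation}\label{eq:basic}
\LS(\Phi(\bS);\bT)\le\LS(\bS;\bT).
\end{equation}

\emph{Eigenvalues.} Because $\Phi$ is linear and preserves order, $\Phi(\bS)$
lies between $(1-\eps)\Phi(\Sig)$ and $(1+\eps)\Phi(\Sig)$. Replacing the pair
$(\Phi(\bS),\bT)$ by $(\Phi(\Sig),\Sig)$ therefore multiplies each quotient in
\eqref{eq:cf} by a factor in $[1/q,q]$. The quotients for $(\bS,\bT)$ themselves
lie in $[1/q,q]$. Consequently
\begin{equation}\label{eq:eig}
\mu_i(\Phi(\Sig),\Sig)=s_i\,\mu_i(\Phi(\bS),\bT)
\ \text{ with } s_i\in[1/q,q],
\qquad \mu_i(\bS,\bT)\in[1/q,q].
\end{equation}

\emph{A scalar identity.} For $s\in[1/q,q]$ we have
$|s-1|\le q-1\le12\eps/5\le2/5$. For all $t>0$, then,
\begin{equation}\label{eq:scalar}
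f(st)\le f(st)+f\bigl((2-s)t\bigr)
=2f(t)-\log\bigl(1-(s-1)^2\bigr)\le2f(t)+7\eps^2,
\end{equation}
where the last step uses $-\log(1-y)\le y/(1-y)$ and $144/21<7$. Taking $t=1$
gives $f(s)\le7\eps^2$, so that $\LS(\bS;\bT)\le7M\eps^2$. Summing
\eqref{eq:scalar} over the eigenvalues in \eqref{eq:eig}, and then applying
\eqref{eq:basic}, gives
\begin{equation}\label{eq:chain}
2r(G)\le2\,\LS(\Phi(\bS);\bT)+7M\eps^2
\le2\,\LS(\bS;\bT)+7M\eps^2\le21M\eps^2 .
\end{equation}
Since $\kappa\ge1$, the claim follows.
\end{proof}

The only probabilistic input is the standard bound on the error of a sample
covariance. For completeness we include the usual derivation, following
\citet[Section~5.4.1]{vershynin2012}.

\begin{lemma}[Fold error]\label{lem:fold}
There is $c>0$, depending only on $\sigma^2/\lambda$, such that
\[
\mathbb E\min(\eps^2,1)\le\frac{4M+\log K}{c\,n}.
\]
\end{lemma}

\begin{proof}
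There is a set of at most $9^M$ unit vectors over which
$\|\bH\|_{\mathrm{op}}\le2\max_{\bv}|\bv^\top\bH\bv|$ for every symmetric $\bH$
\citep[Lemmas~5.2 and~5.4]{vershynin2012}. For a unit vector $\bv$, the variable
$(\bv^\top\Sig^{-1/2}\bx)^2-1$ is centered, and its $\psi_1$ norm is at most
$b=1+2\sigma^2/\lambda$ by \eqref{eq:assume}. Bernstein's inequality
\citep[Corollary~5.17]{vershynin2012} states that, for $0\le u\le b$, an average
of $m$ independent such variables has modulus at least $u$ with probability at
most $2\exp(-c_0mu^2/b^2)$, where $c_0>0$ is absolute. Take $u=\sqrt y/2$ and
$c=c_0/(4b^2)$. A union bound over the vectors and the folds gives
$\Pr(\eps^2>y)\le2K9^Me^{-cny}$ for $0\le y\le1$. Therefore
\[
\mathbb E\min(\eps^2,1)
\le\int_0^\infty\min\bigl(1,\,2K9^Me^{-cny}\bigr)\,dy
=\frac{1+\log(2K9^M)}{cn}\le\frac{4M+\log K}{cn}.\qedhere
\]
\end{proof}

\begin{theorem}[Regret of the held-out calibration]\label{thm:regret}
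Assume \eqref{eq:assume} and comparable folds. There is a constant $C$,
depending only on $K,\lambda,\Lambda,\sigma$ and the comparability constant
$\beta$, such that for every $G$, every $M$ and every $N\ge K$,
\[
\mathbb E\bigl[\Lpop(\hat\alpha(G);G)\bigr]
-\min_{\alpha\in[0,1]}\Lpop(\alpha;G)\le C\,\frac{M^2}{N}.
\]
\end{theorem}

\begin{proof}
The left side is $\mathbb E\,r(G)$. Lemmas~\ref{lem:path} and~\ref{lem:fold},
with $n\ge\beta N/K$, give the bound with $C=18\kappa K(4+\log K)/(c\beta)$.
\end{proof}

Theorem~3.17 of \citet{thornton2026} has the same conclusion under three further
assumptions: that $\mathcal P_G(\Sig)\ne\Sig$, that
$\Lpop'(\alpha;G)\ge c_B\alpha$ on $[0,1]$ for some $c_B>0$, and that $N$ is
sufficiently large. Its constant also depends on $c_B$.

\subsection{Group selection}

Lemma~\ref{lem:path} holds for all groups on the same sample, so the group may
depend on the data.

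\begin{theorem}[Oracle inequality without a library term]\label{thm:oracle}
Under the assumptions of Theorem~\ref{thm:regret}, let $\hat G$ be the BMG
selection from a finite library $\mathcal G$, or any other measurable selection
from it. With the same constant $C$,
\[
\mathbb E\bigl[\Lpop(\hat\alpha(\hat G);\hat G)\bigr]
-\min_{G\in\mathcal G}\ \min_{\alpha\in[0,1]}\Lpop(\alpha;G)
\le C\,\frac{M^2}{N}.
\]
\end{theorem}

\begin{proof}
The double minimum equals $\ell(\Sig;\Sig)$, so the left side is
$\mathbb E\,r(\hat G)$. Lemma~\ref{lem:path} gives
$r(\hat G)\le18\kappa M\min(\eps^2,1)$, and Lemma~\ref{lem:fold} applies as
before.
\end{proof}

This implies Theorem~3.21 of \citet{thornton2026}, whose right side has the
additional term $C'\sqrt{\log|\mathcal G|/N}$.

\begin{remark}[Grids and other targets]
The only property of the calibration used above is that it scores no worse than
$\alpha=0$. Both theorems therefore hold for minimization over any grid
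containing $0$. Likewise, $\mathcal P_G$ may be replaced by any linear,
order-preserving map that fixes $\bI$. Examples are the Ledoit--Wolf target
$\bA\mapsto(\tr\bA/M)\bI$ and the diagonal target.
\end{remark}

\section{Discussion}\label{sec:discussion}

\paragraph{The step that is avoided.}
The original proof rests on the estimate
$\mathbb E\sup_\alpha|\Lho'(\alpha;G)-\Lpop'(\alpha;G)|^2\le C_1M^2/N$. It is
justified there by Lipschitz bounds that hold only with high probability, and as
stated it can fail. Take $\bx=(\xi_1,2\xi_2)^\top$ with independent random signs
$\xi_1,\xi_2$, and let $G$ exchange the two coordinates. With probability
$4^{-N}$ every observation equals $(1,2)^\top$. On that event $\Lho(\alpha;G)$
is finite for $\alpha>0$ and tends to $-\infty$ as $\alpha\downarrow0$, because
the determinant tends to zero while the trace stays below $1/(1-\alpha)$. The
derivative is then unbounded, and the expectation is infinite for every $N$. A
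complete proof by that route would need a truncation in addition to the uniform
derivative estimate. In Lemma~\ref{lem:path} no derivative appears, and
degenerate samples are covered by the bound $r(G)\le\kappa M/2$.

\paragraph{What the bounds measure.}
Every group has the same population optimum, attained without shrinkage. This is
why the oracle inequality holds for every selection rule. It limits the bias that
calibrated shrinkage can introduce, but neither it nor the original version shows
that the selected group gives the largest reduction in variance. Moreover, since
$r(G)\le\kappa M/2$ always holds, the rate $M^2/N$ is informative only when $N$
exceeds a constant multiple of $M$.

\paragraph{The comparison with Ledoit--Wolf shrinkage.}
The remaining guarantee announced in the abstract of \citet{thornton2026} is the
sufficient-match condition (Theorem~3.19). It concerns oracle weights, and its
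proof there is already elementary. For an orthogonal projection $\mathcal P$ on
symmetric matrices, put
$V_{\mathrm{in}}=\mathbb E\|\mathcal P(\Rhat-\Sig)\|_F^2$,
$V_\perp=\mathbb E\|\mathcal P^\perp(\Rhat-\Sig)\|_F^2$ and
$D=\|\mathcal P^\perp(\Sig)\|_F^2$. By orthogonality and $\mathbb E\Rhat=\Sig$,
the blend at weight $\alpha$ has Frobenius risk
$V_{\mathrm{in}}+(1-\alpha)^2V_\perp+\alpha^2D$, with minimum
$V_{\mathrm{in}}+V_\perp D/(V_\perp+D)$. The condition says exactly that this
minimum is smaller for $\mathcal P_G$ than for the projection onto multiples of
$\bI$. No simplification of that argument is claimed.

\section{Conclusion}\label{sec:conclusion}

The regret bound and the oracle inequality for symmetry-aware shrinkage both
follow from two facts: the selected weight scores at least as well as no
shrinkage, and shrinkage preserves the positive semidefinite order. The scalar
inequality \eqref{eq:scalar} turns these into a bound that is quadratic in the
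fold error. Its expectation is $O(M^2/N)$ at every sample size and for every
candidate library.

\end{document}
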